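# Kriging under Preferential Sampling: Exact Bias, a Sharp Smoothness Threshold and a Correction for the Matérn Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kriging of a Gaussian field observed with noise at Poisson locations whose intensity depends smoothly on the local value of the field. When the log intensity has bounded slope we obtain an exact formula for the mean bias. For a Matérn field of smoothness $\nu$ in dimension $d$, and a log-linear intensity with nonzero slope, the Kriging interval for the spatial mean has correct limiting coverage if and only if $\nu>d/2$. For $\nu<d/2$ its coverage tends to zero. In this model, with $\nu$ known, we construct a linear correction that restores the root-$n$ rate and the coverage for every $\nu>0$. It uses neither the slope nor the baseline of the intensity.

## 1 Introduction

A recurring task in spatial statistics is to turn scattered measurements into a map and into regional averages with error bars. The locations are often related to the quantity being measured. Pollution monitors are placed where pollution is high, and thermometers are scarce in the coldest regions. Kriging is expected to compensate by giving less weight to clustered observations, and it is used for that purpose in global temperature records (Cowtan and Way, 2014). Its error bars, however, assume that the locations are independent of the field. We determine when they remain correct without this assumption as the locations fill a fixed region.

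The observations are
$$y_i=g(x_i)+\epsilon_i,\qquad i=1,\dots,N,$$
where $g$ is a Gaussian field on a bounded Lipschitz domain $D\subset\mathbb R^d$. The errors are i.i.d. with mean zero and variance $\sigma^2$, and are independent of the field and the locations. In the preferential sampling model of Diggle, Menezes and Su (2010), the locations given $g$ form a Poisson process with intensity $np(x)$, where
$$p(x)=b(x)\exp\{\beta g(x)\}.\tag{1}$$
We allow the baseline $b$ to be any measurable function bounded away from zero and infinity.

The effect of (1) on prediction has been studied mainly by simulation (Gelfand, Sahu and Holland, 2012), and the usual remedy is to fit a joint model (Dinsdale and Salibian-Barrera, 2019). Available theory includes posterior consistency for a joint model (Pati, Reich and Dunson, 2011) and parameter estimation on growing domains (arXiv:2511.03158). Root-$n$ limit theorems for integrals of kernel ridge estimators are known when $g$ lies in the reproducing kernel Hilbert space (Hirshberg, Maleki and Zubizarreta, 2019; Tuo and Zou, 2024), which a Matérn path does not. It is also known in semiparametric statistics that Bayesian procedures ignoring the design can be biased for rough functions (Robins and Ritov, 1997; Castillo, 2012; Ray and van der Vaart, 2020). We are not aware of an earlier formula for this bias under (1), or of a correction that is valid at every smoothness with an unknown baseline.

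Our starting point is the manuscript of Furrer, Nychka and Piret. They propose to analyze one-dimensional Matérn Kriging through an equivalent kernel, for a fixed function and irregular locations. Once the function is held fixed, the locations may depend on it. The kernel then suggests what happens. Kriging undoes the preference at scales above its bandwidth but not below it. The variation left at small scales has the size of the Kriging variance $v$, and tilting it by $\exp(\beta g)$ shifts its mean by $\beta v$. This shift is negligible at one point, but it does not average out over a region.

To state the main result, let $g$ have mean zero and Matérn covariance
$$k(x,x')=\frac{\phi}{\Gamma(\nu)2^{\nu-1}}(\alpha|x-x'|)^\nu K_\nu(\alpha|x-x'|),\qquad \phi,\alpha,\nu>0.$$
Let $\hat I$ be the Kriging predictor of $I=\int_Dg$, and let $V$ be its Kriging variance. The interval $\hat I\pm z\sqrt V$, $z>0$, has nominal level $2\Phi(z)-1$. Put $\gamma=2\nu/(2\nu+d)$.

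**Theorem 1.1.** *Assume the Matérn model, the intensity (1) and $\sigma>0$, and let $n\to\infty$.*

1. *With the constant $\kappa>0$ of (7),*
$$\hat I-I=\frac1n\sum_i\frac{\epsilon_i}{p(x_i)}+\beta\kappa\sigma^{2\gamma}n^{-\gamma}\int_Dp^{-\gamma}+o_P\big(n^{-1/2}+n^{-\gamma}\big).$$
*If $\beta\neq0$, the coverage of $\hat I\pm z\sqrt V$ tends to the nominal level for $\nu>d/2$, to a strictly smaller value for $\nu=d/2$, and to zero for $\nu<d/2$.*

2. *There is an explicit linear predictor $\tilde I$, whose weights involve neither $b$ nor $\beta$, such that for every $\nu>0$*
$$\tilde I-I=\frac1n\sum_i\frac{\epsilon_i}{p(x_i)}+o_P\big(n^{-1/2}\big).$$
*The coverage of $\tilde I\pm z\sqrt V$ tends to the nominal level.*

In the plane the exponential covariance falls in the range of zero coverage, however small $\beta\ne0$ is, and Whittle's model $\nu=1$ is the critical case. Theorem 1.1 follows from Theorems 3.3, 3.4 and 3.6. Section 3 also treats other covariances, other intensities and exact data. For Gaussian errors it shows that pointwise intervals stay correct outside a set of vanishing volume, and that the corrected interval cannot be improved uniformly in $b$.

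## 2 Penalized Least Squares and Deleted Observations

This section collects the algebra of Kriging. Let $k$ be a continuous covariance and $\mathcal H$ its reproducing kernel Hilbert space, with norm $\|\cdot\|$. Write $X=\{x_1,\dots,x_N\}$, and write $|\cdot|$ for the Euclidean norm. We use a fixed working nugget $\tau^2>0$, which need not equal $\sigma^2$. The Kriging predictor $\hat g$ minimizes $\tau^{-2}\sum_i(y_i-f(x_i))^2+\|f\|^2$.

**Definition 2.1** (Weights and variances). *Let $K=(k(x_i,x_j))$, $Q=(K+\tau^2\mathrm{Id})^{-1}$ and $\mathbf k(x)=(k(x_i,x))_i$. Put*
$$w(x)=Q\mathbf k(x),\qquad r(x,x')=k(x,x')-\mathbf k(x)^TQ\mathbf k(x'),\qquad v(x)=r(x,x).$$
*For a bounded measurable $\psi$ on $D$, not almost everywhere zero, put*
$$I=\int\psi g,\quad \hat I=\int\psi\hat g,\quad w=\int\psi(x)w(x)\,dx,\quad u=\int\psi(x)r(x,\cdot)\,dx,\quad V=\int\psi u.$$

Thus $\hat g(x)=\sum_iw_i(x)y_i$ and $\hat I=\sum_iw_iy_i$. The quantities $w,r,v,u,V$ depend on the data only through $X$. The function $r$ is the reproducing kernel for the norm $\|f\|_X^2=\|f\|^2+\tau^{-2}\sum_if(x_i)^2$. Consequently, for $f\in\mathcal H$,
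$$u(x_i)=\tau^2w_i,\qquad\int\psi f=\langle u,f\rangle+\sum_iw_if(x_i),\qquad V=\|u\|^2+\tau^2|w|^2,\tag{2}$$
and
$$V=\min_{a\in\mathbb R^N}\Big\{\Big\|\int\psi(x)k(x,\cdot)\,dx-\sum_ia_ik(x_i,\cdot)\Big\|^2+\tau^2|a|^2\Big\}=\max_{f\in\mathcal H}\Big\{2\int\psi f-\|f\|_X^2\Big\}.\tag{3}$$
The same formulas hold when $\psi\,dx$ is replaced by a point mass at $x$, in which case $u=r(x,\cdot)$ and $V=v(x)$.

A superscript $(j)$ means that observation $j$ is deleted. The leave-one-out variances are $v_i=v^{(i)}(x_i)$, and $\mathbf v=(v_i)$. Block inversion gives, as in Dubrule (1983),
$$\frac1{Q_{ii}}=\tau^2+v_i,\qquad w_i^{(j)}=w_i-\frac{Q_{ij}}{Q_{jj}}w_j,\qquad Q^{(j)}_{ii}=Q_{ii}-\frac{Q_{ij}^2}{Q_{jj}},\tag{4}$$
$$u^{(i)}(x_i)=(\tau^2+v_i)w_i=u(x_i)+w_iv_i.\tag{5}$$
All pointwise variances lie in $[0,\max_xk(x,x)]$, and $Q^2\le\tau^{-2}Q$. Hence $\sum_{j\ne i}Q_{ij}^2\le Q_{ii}(\tau^{-2}-Q_{ii})$, and for $i\ne j$
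$$|Q_{ij}|\le C,\qquad\sum_{l\ne i}Q_{il}^2\le Cv_i,\qquad0\le v_i^{(j)}-v_i\le CQ_{ij}^2.\tag{6}$$
Here and below, $c$ and $C$ are positive constants that do not depend on $n$ or $X$.

For the Matérn model put $s=\nu+d/2$ and $\mathcal F(f)(\omega)=(2\pi)^{-d}\int e^{-i\omega\cdot t}f(t)\,dt$. Then
$$\mathcal F(k)(\omega)=c_\nu(\alpha^2+|\omega|^2)^{-s},\qquad c_\nu=\frac{\phi\,\Gamma(s)\alpha^{2\nu}}{\Gamma(\nu)\pi^{d/2}}.$$
We may work with functions on $\mathbb R^d$, so that $\mathcal H=H^s(\mathbb R^d)$ and $\|f\|^2=\int|\mathcal F(f)|^2/\mathcal F(k)$. Define
$$\kappa=(2\pi)^{-d\gamma}c_\nu^{1-\gamma}\int_{\mathbb R^d}\frac{d\omega}{1+|\omega|^{2s}},\qquad\bar v(x)=\kappa\Big(\frac{\tau^2}{np(x)}\Big)^\gamma.\tag{7}$$
The function $\bar v$ is the equivalent kernel approximation to $v$; see Appendix A.

## 3 Theorems

The following assumption is in force throughout, with $\sigma,\tau>0$ except in Theorem 3.9.

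**Assumption 3.1** (Preferential sampling). *The field $g$ is Gaussian with mean zero, covariance $k$ and continuous paths on $\bar D$, and $\mathcal H$ is dense in $L^2(D)$. Given $g$, the set $X$ is Poisson with intensity $np(x)$, where $p(x)=\exp\ell(x,g(x))$. The function $\ell(x,t)$ is measurable and twice continuously differentiable in $t$. The functions $\ell,\partial_t\ell,\partial_t^2\ell$ are bounded on $D\times[-M,M]$ for every $M$.*

We write $\beta(x)=\partial_t\ell(x,g(x))$ and $\beta_i=\beta(x_i)$. Under (1) this is the constant $\beta$.

**Theorem 3.2** (Exact Bias). *If $\partial_t\ell$ is bounded, then for every $n$ and every $x\in D$*
$$\mathcal E\big[\hat g(x)-g(x)\big]=\mathcal E\sum_iw_i(x)\,\beta_iv_i.$$

Proof: See Section 4.1. □

Under (1), the mean bias is therefore found by Kriging the leave-one-out variances, multiplying by $\beta$ and taking the expectation. The next theorem shows that for regional averages the same expression describes the realized error to order $n^{-1/2}$, however rough the field is.

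**Theorem 3.3** (Approximation). *Let $B=\sum_iw_i\beta_iv_i$ and $a_i=\psi(x_i)/(np(x_i))$. Then $nV\to\tau^2\int\psi^2/p$ in probability, and*
$$\hat I-I=B+\sum_ia_i\epsilon_i+o_P(n^{-1/2}).\tag{8}$$
*If $\tau=\sigma$ and $\Psi(t)=\Phi(z-t)-\Phi(-z-t)$, then*
$$P\big(|\hat I-I|\le z\sqrt V\big)-\mathcal E\,\Psi\big(B/\sqrt V\big)\to0.\tag{9}$$
*In particular, the coverage tends to the nominal level if and only if $B/\sqrt V\to0$ in probability.*

Proof: See Section 4.2. □

**Theorem 3.4** (Threshold). *For the Matérn model, $n^\gamma B\to\kappa\tau^{2\gamma}\int\psi\beta p^{-\gamma}$ in probability. Let $\tau=\sigma$ and*
$$\Theta=\kappa\sigma^{2\gamma-1}\Big(\int\psi^2/p\Big)^{-1/2}\int\psi\beta p^{-\gamma}.$$
*The coverage of $\hat I\pm z\sqrt V$ tends to $2\Phi(z)-1$ if $\nu>d/2$ and to $\mathcal E\Psi(\Theta)$ if $\nu=d/2$. It tends to zero if $\nu<d/2$ and $\Theta\ne0$ almost surely.*

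Proof: See Section 4.3. □

**Theorem 3.5** (Point Prediction). *For the Matérn model with any $\nu>0$, Gaussian errors and $\tau=\sigma$,*
$$\int_D\Big|P\big(|\hat g(x)-g(x)|\le z\sqrt{v(x)}\big)-\big(2\Phi(z)-1\big)\Big|\,dx\to0.$$

Proof: See Section 4.4. □

We now construct the correction. Under (1) we have $B=\beta S$, where $S=\sum_iw_iv_i$ is computed from the locations. The noise term in (8) does not involve $\tau$, so a second Kriging fit isolates the bias. Take $\psi=1$, compute $(\hat I_1,S_1)$ with nugget $\tau^2$ and $(\hat I_2,S_2)$ with nugget $2\tau^2$, and set
$$\hat\beta=\frac{\hat I_2-\hat I_1}{S_2-S_1},\qquad\tilde g(x)=\sum_iw_i(x)\big(y_i-\hat\beta v_i\big).\tag{10}$$
Here $w_i(x)$ and $v_i$ use the nugget $\tau^2$, and $\hat\beta=0$ if $S_1=S_2$. The map $\tilde g$ is linear in the observations.

**Theorem 3.6** (Correction). *Assume the Matérn model with any $\nu>0$ and the intensity (1). For every $\psi$, the predictor $\tilde I=\int\psi\tilde g$ satisfies*
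$$\tilde I-I=\sum_ia_i\epsilon_i+o_P(n^{-1/2}).\tag{11}$$
*If $\tau=\sigma$, then $(\tilde I-I)/\sqrt V$ converges in law to $N(0,1)$. If $d\le3$, then (11) also holds when (10) is computed with wrong values of $\phi$ and $\alpha$, and when $g$ has an unknown polynomial mean.*

Proof: See Section 4.3. □

**Theorem 3.7** (Optimality). *Assume (1), Gaussian errors and $\tau=\sigma$. Let $T_n$ be any predictors, which may use $k$, $\sigma$ and $\beta$ but not $b$. Then*
$$\inf_b\ \liminf_{n\to\infty}P\big(|T_n-I|\le z\sqrt V\big)\le2\Phi(z)-1,$$
*where the infimum is over positive continuous functions on $\bar D$.*

Proof: See Section 4.5. □

**Remark 3.8.** *Cancelling a bias by combining two amounts of smoothing is the generalized jackknife (Schucany and Sommers, 1977; Cattaneo, Crump and Jansson, 2013). Ordinarily each additional fit removes one term of an expansion. Here two fits suffice for all $\nu$, because $\beta S$ is the whole bias up to $o_P(n^{-1/2})$. In the related missing data problem, the root-$n$ rate is unattainable uniformly over Hölder classes of low smoothness (Robins et al., 2009). This does not conflict with Theorem 3.6, which uses the Gaussian law of $g$ and the form (1).*

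The threshold is the same without measurement error.

**Theorem 3.9** (Exact Data). *Assume the Matérn model with $\sigma=\tau=0$ and $\psi=1$, and the intensity (1) with $b$ Hölder continuous and $\beta\ne0$. The coverage of $\hat I\pm z\sqrt V$ tends to $2\Phi(z)-1$ if $\nu>d/2$ and to zero if $\nu<d/2$.*

Proof: See Section 4.6. □

## 4 Technical Part

We integrate by parts twice, once in the field given the locations and once in the locations given the field. Each step is a standard device in normal approximation (Nourdin and Peccati, 2009; Peccati et al., 2010). The deletion formula (5) connects them.

### 4.1 Proof of the Exact Bias Theorem 3.2

We use three facts about Poisson processes (Last, 2016), applied conditionally on $g$. For a function $\varphi(x,X)$, which may depend on $g$, put
$$\delta(\varphi)=\sum_i\varphi(x_i,X^{(i)})-n\int\varphi(x,X)p(x)\,dx.$$
The Mecke formula, its dual form and the Kabanov–Skorokhod inequality state that
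$$\mathcal E\sum_i\varphi(x_i,X^{(i)})=n\,\mathcal E\int\varphi(x,X)p(x)\,dx,\tag{12}$$
$$\mathcal E[F\delta(\varphi)]=\mathcal E\sum_i(F-F^{(i)})\varphi(x_i,X^{(i)})=n\,\mathcal E\int(F^{+x}-F)\varphi(x,X)p(x)\,dx,\tag{13}$$
$$\mathcal E\,\delta(\varphi)^2\le\mathcal E\sum_i\varphi(x_i,X^{(i)})^2+\mathcal E\sum_{i\ne j}\big[\varphi(x_i,X^{(i)})-\varphi(x_i,X^{(i)(j)})\big]^2.\tag{14}$$
Formula (12) holds for nonnegative or integrable $\varphi$. We need (13) and (14) only for bounded $\varphi$ and $F$. The errors may be included as independent marks, and $F^{+x}$ is the value of $F$ after adding an observation at $x$ with a new error.

Let $e=\sum_iw_ig(x_i)-\int\psi g$, so that $\hat I-I=e+\sum_iw_i\epsilon_i$. Let $\partial_uF$ be the derivative of $t\mapsto F(g+tu)$ at zero, with the locations and errors held fixed.

**Lemma 4.1.** *Let $\partial_t\ell$ be bounded. Suppose that, for fixed locations and errors, $F$ is continuously differentiable along $u$, and that $F$ and $\partial_uF$ grow at most exponentially in $\sup|g|$. Then*
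$$\mathcal E\Big[\Big(e+\sum_i\beta_iu(x_i)-n\int\beta up\Big)F\,\Big|\,X,\epsilon\Big]=-\mathcal E\big[\partial_uF\,\big|\,X,\epsilon\big].\tag{15}$$
*When the terms are integrable, it follows that*
$$\mathcal E\big[(e-B+\delta(\beta u))F\big]=-\mathcal E\,\partial_uF.\tag{16}$$

Proof: Fix the locations and errors. The conditional law of $g$ has density proportional to
$$L=\exp\Big\{\sum_i\ell(x_i,g(x_i))-n\int p\Big\}$$
with respect to the original Gaussian law, whose expectation we denote by $\mathcal E_0$. Under that law $e$ is a linear functional of $g$, and its covariance with $g(x)$ is $-u(x)$. Differentiating the Cameron–Martin formula gives $\mathcal E_0[eFL]=-\mathcal E_0[\partial_u(FL)]$. The growth condition and Fernique's theorem justify the differentiation. Since $\partial_uL=L(\sum_i\beta_iu(x_i)-n\int\beta up)$, we obtain (15). By (5), the last factor equals $\delta(\beta u)-B$, which gives (16). □

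Proof of Theorem 3.2: Apply (16) to a point mass at $x$, with $F=1$. The quantities $|w|$, $\sup|u|$ and $v_i$ are bounded, and $N$, $\sup|g|$ and $\sup p$ have all moments. So every term is integrable. The claim follows because $\mathcal E\delta(\beta u)=0$ by (12) and $\mathcal E\sum_iw_i\epsilon_i=0$. □

### 4.2 Proof of the Approximation Theorem 3.3

We first truncate. Replace $\ell(x,t)$ by $\ell(x,\chi_M(t))$, where $\chi_M$ is smooth, has compact support and is the identity on $[-M,M]$. This does not change the joint law of the field and the data on $\{\sup|g|\le M\}$. The probability of that event tends to one as $M\to\infty$ and does not depend on $n$. Thus, in the remaining proofs other than Section 4.5, **we assume that $\ell,\partial_t\ell,\partial_t^2\ell$ are bounded**. In particular $c\le p\le C$ and $|a_i|\le C/n$.

The next lemma says that the Kriging weights approach the inverse intensity weights. Hirshberg et al. (2019) have a result of this type. We give a proof by deletion.

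**Lemma 4.2.** *With $\mathbf g=(g(x_i))_i$,*
$$\mathcal E\big[|\mathbf v|^2+|Q\mathbf g|^2\big]=o(n),\qquad\mathcal E|w|^2=O(1/n),\qquad\mathcal E\Big[\|u\|^2+|w-a|^2+\sum_iw_i^2v_i\Big]=o(1/n).$$

Proof: In the minimum in (3), use equal weights on the locations in a small ball around $x\in D$. Continuity of $k$ shows that $v(x)\to0$ in probability. As $v$ is bounded, (12) gives $\mathcal E|\mathbf v|^2=o(n)$ and $\mathcal E\sum_iv_i=o(n)$. Next,
$$\tau^2|Q\mathbf g|^2\le\mathbf g^TQ\mathbf g=\min_f\Big\{\tau^{-2}\sum_i(g(x_i)-f(x_i))^2+\|f\|^2\Big\}.$$
Given $g$, the mean of the right side is at most $n\tau^{-2}\int(g-f)^2p+\|f\|^2$ for each $f\in\mathcal H$. It is therefore $o(n)$, by density of $\mathcal H$, and at most $Cn\sup g^2$. Dominated convergence gives the first claim.

Inserting $a_i=\psi(x_i)/(np(x_i))$ in the minimum in (3) gives
$$\mathcal E[V\mid g]\le\int\frac{\psi(x)^2\,(k(x,x)+\tau^2)}{np(x)}\,dx\le\frac Cn.$$
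The second claim follows from (2).

For the third, insert $f=\tau^2f_0/n$ in the maximum in (3). This gives $\liminf n\mathcal E[V\mid g]\ge\tau^2\int(2\psi f_0-f_0^2p)$. Let $f_0$ approach $\psi/p$ in $L^2(D)$ and use Fatou's lemma. Since $n\mathcal E|a|^2=\mathcal E\int\psi^2/p$, we get
$$\mathcal EV\ge\tau^2\mathcal E|a|^2-o(1/n).$$
On the other hand, (12) and (5) give
$$\mathcal EV=\mathcal E\int\psi u=\mathcal E\sum_ia_i(\tau^2+v_i)w_i=\tau^2\mathcal E[a\cdot w]+o(1/n),$$
because $\mathcal E\sum_i|a_iv_iw_i|\le Cn^{-1}\mathcal E[|w||\mathbf v|]=o(1/n)$. Hence, by (2),
$$\mathcal E\big[\|u\|^2+\tau^2|w-a|^2\big]=\mathcal EV-2\tau^2\mathcal E[a\cdot w]+\tau^2\mathcal E|a|^2=\tau^2\mathcal E|a|^2-\mathcal EV+o(1/n)\le o(1/n).$$
Finally, $\sum_iw_i^2v_i\le C|w-a|^2+Cn^{-2}\sum_iv_i$. □

Proof of Theorem 3.3: The main step is to show that $R=e-B$ is $o_P(n^{-1/2})$. Take $F=\arctan(\sqrt nR)$ in (16). Write $\beta u=\varphi_0+\varphi_1$, where $\varphi_0=\tau^2\beta\psi/(np)$. Then
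$$\mathcal E\big[\sqrt nR\arctan(\sqrt nR)\big]\le n\,\mathcal E|\partial_uR|+\frac\pi2\sqrt n\,\mathcal E|\delta(\varphi_1)|+\sqrt n\,\big|\mathcal E[F\delta(\varphi_0)]\big|.$$
Call the three terms on the right $R_1$, $R_2$ and $R_3$.

1. By (2), $\partial_ue=-\|u\|^2$ and $\partial_uB=\tau^2\sum_iw_i^2v_i\,\partial_t^2\ell(x_i,g(x_i))$. Lemma 4.2 gives $R_1\to0$.

2. We apply (14) to $\varphi_1$. By (5),
$$\varphi_1(x_i,X^{(i)})=\beta_i\big[\tau^2(w_i-a_i)+v_iw_i\big].$$
So the first sum in (14) has mean $o(1/n)$. Since $\varphi_0$ does not depend on $X$, the difference in the second sum is
$$\beta_i\big[(\tau^2+v_i)w_i-(\tau^2+v_i^{(j)})w_i^{(j)}\big].$$
By (4) and (6), its modulus is at most $C(|w_i|+|w_j|)|Q_{ij}|$. By (6) again, the second sum is at most $C\sum_iw_i^2v_i$. Thus $\mathcal E\delta(\varphi_1)^2=o(1/n)$ and $R_2\to0$.

3. Since $|\varphi_0|\le C/n$, (13) gives $R_3\le C\,\mathcal E\sum_j|R-R^{(j)}|$. Put $\zeta_i=g(x_i)-\beta_iv_i$, so that $R=w\cdot\zeta-I$. By (4),
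$$R-R^{(j)}=\frac{w_j(Q\zeta)_j}{Q_{jj}}+\sum_{i\ne j}w_i^{(j)}\beta_i\big(v_i^{(j)}-v_i\big).$$
Using (6) and the Cauchy–Schwarz inequality,
$$\sum_j|R-R^{(j)}|\le C|w||Q\zeta|+C\sum_{i\ne j}(|w_i|+|w_j|)Q_{ij}^2\le C|w|\big(|Q\mathbf g|+|\mathbf v|\big).$$
The mean of this is $O(n^{-1/2})\,o(n^{1/2})$ by Lemma 4.2, so $R_3\to0$.

Therefore $\sqrt nR\to0$ in probability. Lemma 4.2 also gives $\sum_i(w_i-a_i)\epsilon_i=o_P(n^{-1/2})$, which proves (8).

By the law of large numbers, $n|a|^2\to\int\psi^2/p>0$ in probability. The limit of $nV$ now follows from (2) and Lemma 4.2. Since $\max_i|a_i|/|a|\to0$ in probability, Lindeberg's theorem applies to $\sum_ia_i\epsilon_i/(\sigma|a|)$ given $(g,X)$. Its conditional distribution function tends uniformly to $\Phi$, in probability. As $B/\sqrt V$ is a function of $(g,X)$, (9) follows. The last claim holds because $\Psi(t)$ is continuous and strictly decreasing in $|t|$. □

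### 4.3 Proof of the Threshold and Correction Theorems 3.4 and 3.6

Proof of Theorem 3.4: Let $m(x)$ stand for either $\beta(x)$ or $1$. Lemma A.1 and (12) give $|\mathbf v|=O_P(n^{1/2-\gamma})$ and $\mathcal E\sum_i|v_i-\bar v(x_i)|=o(n^{1-\gamma})$. Together with $|w-a|=o_P(n^{-1/2})$ and the law of large numbers, this yields
$$n^\gamma\sum_iw_im(x_i)v_i=n^\gamma\sum_ia_im(x_i)\bar v(x_i)+o_P(1)=\kappa\tau^{2\gamma}\int\psi mp^{-\gamma}+o_P(1).\tag{17}$$
The choice $m=\beta$ gives the first claim. For $\tau=\sigma$ it follows that $B/\sqrt V=n^{1/2-\gamma}(\Theta+o_P(1))$. The sign of $\gamma-1/2$ is that of $\nu-d/2$, so the three limits follow from (9). □

Proof of Theorem 3.6: Apply (8) with $\psi=1$ to both nuggets and subtract. The noise terms cancel, leaving
$$\hat I_2-\hat I_1=\beta(S_2-S_1)+o_P(n^{-1/2}).$$
By (17) with $m=1$,
$$n^\gamma(S_2-S_1)\to(2^\gamma-1)\kappa\tau^{2\gamma}\int p^{-\gamma}>0.$$
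Hence $\hat\beta-\beta=o_P(n^{\gamma-1/2})$. For general $\psi$ we have $\tilde I=\hat I-\hat\beta S$, and $S=O_P(n^{-\gamma})$ by (17). Thus $\tilde I=\hat I-\beta S+o_P(n^{-1/2})$, and (8) gives (11). Normality follows as in Section 4.2.

For the last claim, note that (11) is preserved by two changes in the law of $g$.

- The field may be multiplied by a constant $t>0$. Dividing the data by $t$ restores the original model with slope $t\beta$ and error variance $\sigma^2/t^2$, and $\tilde I$ is linear in the data.
- The law of $g$ may be replaced by one that is absolutely continuous with respect to it. The density is a fixed integrable function of $g$, so convergence in probability is preserved.

For $d\le3$, Matérn laws on $\bar D$ with the same $\nu$ and the same $\phi\alpha^{2\nu}$ are equivalent (Zhang, 2004, Theorem 2). A polynomial agrees on $\bar D$ with an element of $\mathcal H$, so adding it also gives an equivalent law. □

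### 4.4 Proof of the Point Prediction Theorem 3.5

Put $Z=\hat g-g$. The leave-one-out error $Z^{(j)}(x_j)$ equals $-(Q\mathbf g)_j/Q_{jj}$ plus a noise term of conditional variance at most $v_j$. So (12) and Lemma 4.2 give
$$\mathcal E\int_DZ^2\to0.\tag{18}$$

Fix $x$, and let $W=Z(x)/\bar v(x)^{1/2}$ have characteristic function $\chi_x$. We apply (16) to a point mass at $x$, with $F=\bar v(x)^{-1/2}\exp(itW)$ and $B(x)=\sum_iw_i(x)\beta_iv_i$. Adding the Gaussian identity $\mathcal E[\epsilon_iF\mid g,X]=\sigma^2\mathcal E[\partial F/\partial\epsilon_i\mid g,X]$ gives
$$\mathcal E\big[(Z(x)-B(x)+\delta(\beta u))F\big]=\mathcal E\,\partial F,\qquad\partial=-\partial_u+\sigma^2\sum_iw_i(x)\frac{\partial}{\partial\epsilon_i}.$$
Here $\partial Z(x)=v(x)$ by (2), and $\partial\bar v(x)=\gamma\beta(x)v(x)\bar v(x)$ by (7). Since $\chi_x'(t)=i\mathcal E[Z(x)F]$, we obtain, uniformly for $t$ in a bounded interval,
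$$|\chi_x'(t)+t\chi_x(t)|\le C\,\mathcal E\Big[\Big|\frac v{\bar v}-1\Big|+\frac v{\bar v^{1/2}}+|Z|\frac v{\bar v}\Big](x)+Cn^{\gamma/2}\mathcal E|B(x)|+\big|\mathcal E[F\delta(\beta u)]\big|.$$
We show that the integral over $x$ of each of the three terms tends to zero.

For the first term this follows from Lemma A.1 and (18). In the bounds for the other two we may restrict to the event $\mathcal A_n$ of Lemma A.1. Indeed, its complement has probability smaller than any power of $n$, while $|r|\le C$, $|B(x)|\le C\sqrt N$ and (18) holds.

The function $B(\cdot)$ is the Kriging fit to the data $\beta_iv_i$, so $\|B\|_X\le C|\mathbf v|$. By (20), $\mathcal E[1_{\mathcal A_n}\int B^2]\le Cn^{-1}\mathcal E|\mathbf v|^2\le Cn^{-2\gamma}$. The second term therefore contributes $O(n^{-\gamma/2})$.

For the third term we use (13). An additional observation at $x'$ with error $\epsilon'$ changes $Z(x)$ by
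$$r(x,x')\,\frac{\epsilon'-Z(x')}{\sigma^2+v(x')}.$$
For real $\theta$ and $q$ we have $|\mathcal E\exp\{i\theta(\epsilon'-q)\}-1|\le|\theta q|+\theta^2\sigma^2/2$. Averaging over $\epsilon'$ first, we get
$$\big|\mathcal E[F\delta(\beta u)]\big|\le Cn\,\mathcal E\int_D\Big(n^\gamma r(x,x')^2|Z(x')|+n^{3\gamma/2}|r(x,x')|^3\Big)dx'.$$
By (21), the integral over $x$ is at most $C\mathcal E\int|Z|+Cn^{-\gamma/2}+o(1)$, which tends to zero.

Solving the differential equation with $\chi_x(0)=1$ shows that $\int_D\sup_{|t|\le T}|\chi_x(t)-e^{-t^2/2}|\,dx\to0$ for every $T$. Every subsequence thus has a further subsequence along which, for almost every $x$, $W$ is asymptotically standard normal and $v(x)/\bar v(x)\to1$ in probability. Dominated convergence completes the proof. □

### 4.5 Proof of the Optimality Theorem 3.7

Let $f_1,f_2,\dots$ be an orthonormal basis of $\mathcal H$, regarded as a space of functions on $\bar D$. These functions are uniformly bounded, and linearly independent in $L^2(D)$. Write $g=\sum_{j\le m}\xi_jf_j+g_m$, where $\xi$ is standard normal and independent of $g_m$. Choose the baseline at random as
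$$\log b=\sum_{j\le m}\eta_jf_j,$$
where the $\eta_j\sim N(0,2^{-j})$ are independent of each other and of $g$.

Reveal $g_m$ and $\eta+\beta\xi$ to the predictor. These determine $p$. Given them, $\xi$ is Gaussian with a fixed invertible covariance $\Sigma$ and is independent of $X$. Given the data as well, $I$ is therefore normal with variance
$$V_m=\Big(\int\psi\mathbf f\Big)^T\Big(\Sigma^{-1}+\sigma^{-2}\sum_i\mathbf f(x_i)\mathbf f(x_i)^T\Big)^{-1}\Big(\int\psi\mathbf f\Big),\qquad\mathbf f=(f_1,\dots,f_m)^T.$$
An interval of given length has the largest normal probability when it is centered at the mean. So the coverage, averaged over $b$, is at most $\mathcal E[2\Phi(z\sqrt{V/V_m})-1]$.

Let $\Pi_m$ be the orthogonal projection in $L^2(p)$ onto the span of $f_1,\dots,f_m$. By the law of large numbers and Theorem 3.3,
$$\sqrt{V/V_m}\to\Lambda_m=\frac{\|\psi/p\|_{L^2(p)}}{\|\Pi_m(\psi/p)\|_{L^2(p)}}$$
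in probability. The denominator is nonzero for large $m$. By Fatou's lemma, the infimum in the theorem is at most $\mathcal E[2\Phi(z\Lambda_m)-1]$.

As $m\to\infty$, $\log p$ converges uniformly almost surely, because $\sum_j|\eta_j|<\infty$. The span of the $f_j$ is dense in $L^2(D)$, so $\Lambda_m\to1$ almost surely. □

### 4.6 Proof of the Exact Data Theorem 3.9

The matrix $K$ is invertible almost surely, and (2) and (15) remain valid for $\tau=0$. Now $\hat I-I=e$, $u$ vanishes on $X$, and $V=\|u\|^2=\int_Du$.

The fill distance $\rho=\sup_{x\in D}\min_i|x-x_i|$ is $O_P((\log n/n)^{1/d})$, by a union bound over a covering of $D$. We have
$$\|u\|_{L^2(D)}\le C\rho^s\sqrt V,\qquad\sqrt V\ge cN^{-s/d}.\tag{19}$$
The first inequality is (22), for small $\rho$. For the second, split a fixed cube in $D$ into between $2N$ and $CN$ congruent cubes. Put a rescaled bump of height one in each cube whose interior contains no location. The sum $f$ of the bumps vanishes on $X$, and $\langle u,f\rangle=\int f\ge c$. Interpolation between integer Sobolev orders gives $\|f\|\le CN^{s/d}$.

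Put $A=n\int\beta up$ and $W=(e-A)/\sqrt V$. Then
$$-\partial_u(e-A)=V+O\big(n\|u\|^2_{L^2(D)}\big)=V\big(1+O(n\rho^{2s})\big).$$
Taking $F=\exp(itW)$ in (15) shows that the characteristic function $\chi_X$ of $W$ given $X$ satisfies $|\chi_X'(t)+t\chi_X(t)|\le C|t|n\rho^{2s}$. Since $2s>d$, $W$ is asymptotically standard normal. It remains to find the size of $A/\sqrt V$.

If $\nu>d/2$, then $s>d$ and $|A|/\sqrt V\le Cn\rho^s\to0$ in probability.

Now let $\nu<d/2$. For real $\chi\in C_c^\infty(D)$ the function $\chi^2u$ vanishes on $X$, so $\int\chi^2u=\langle u,\chi^2u\rangle$ by (2). The multiplier $\mathfrak m=1/\mathcal F(k)$ satisfies
$$|\mathfrak m(\xi)-\mathfrak m(\omega)|\le C(1+|\xi-\omega|)^{s+1/2}(1+|\xi|)^{s-1/2}(1+|\omega|)^{s-1/2}.$$
Write products as convolutions of Fourier transforms and apply Young's inequality. For a fixed integer $J$ this gives
$$\big|\langle u,\chi^2u\rangle-\|\chi u\|^2\big|\le C\|\chi\|_{C^J}\|u\|\,\|\chi u\|_{H^{s-1/2}}\le C\|\chi\|_{C^J}^2\,\rho^{1/2}V.$$
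The last step interpolates between $L^2$ and $H^s$ and uses (19). Hence $\int\chi^2u\ge-C\|\chi\|^2_{C^J}\rho^{1/2}V$.

Matérn paths are Hölder continuous, and so is $p$. Let $p_0=\inf p/2$. Cut $(p-p_0)^{1/2}$ off near the boundary and mollify it, both at scale $\rho^{1/(8J)}$. This produces $\chi$ with
$$\|\chi\|_{C^J}\le C\rho^{-1/8},\qquad\|p-p_0-\chi^2\|_{L^2(D)}\le C\rho^\theta$$
for some $\theta>0$, where the constants may depend on $g$. By (19),
$$\int up\ge p_0V-C\rho^{1/4}V-C\rho^{s+\theta}\sqrt V=(p_0-o_P(1))V.$$
On $\{\sup|g|\le M\}$ we have $A=n\beta\int up$. There $|A|/\sqrt V\ge cnN^{-s/d}$, apart from an event of vanishing probability. This tends to infinity because $s<d$. □

## 5 Extensions/Discussion

- **A diagnostic.** Under (1), the ratio $S/\sqrt V$ is computed from the locations and the covariance model. By Theorem 3.3 it is the bias of $\hat I$, in standard errors, per unit of $\beta$. This holds for every covariance in Assumption 3.1.
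- **Scope of the correction.** Theorem 3.6 needs a constant slope $\beta$ and the correct $\nu$. We have not treated an estimated $\nu$, or a correction for a completely unknown $\ell$.
- **Exact data.** Theorem 3.9 leaves the case $\nu=d/2$ open.

## A The Equivalent Kernel

The form of the approximation below is classical (Silverman, 1984; Stein, 1999; Furrer, Nychka and Piret). We include a proof because $p$ is only measurable.

**Lemma A.1.** *Assume the Matérn model, $\tau>0$ and $c\le p\le C$.*

1. *There are events $\mathcal A_n$ with $P(\mathcal A_n^c\mid g)\le Cn\exp(-cn^\gamma)$ on which, for all $f\in\mathcal H$ and $x,x'\in D$,*
$$\|f\|^2_{L^2(D)}\le Cn^{-1}\|f\|_X^2,\qquad\sup_Df^2\le Cn^{-\gamma}\|f\|_X^2,\tag{20}$$
$$|r(x,x')|\le Cn^{-\gamma},\qquad\int_Dr(x,x')^2\,dx\le Cn^{-1-\gamma}.\tag{21}$$

2. *We have $n^{2\gamma}\,\mathcal E\int_D(v-\bar v)^2\to0$.*

Proof: Let $h=n^{-1/(2s)}$ be the bandwidth, so that $nh^d=h^{-2\nu}=n^\gamma$.

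1. We use the sampling inequality of Arcangéli, López de Silanes and Torrens (2007, Theorem 4.1). If a finite set $Y\subset D$ has fill distance at most $\rho\le\rho_0$, then for $q\in\{2,\infty\}$
$$\|f\|_{L^q(D)}\le C\rho^{d/q}\Big[\rho^\nu\|f\|+\Big(\sum_{x\in Y}f(x)^2\Big)^{1/2}\Big].\tag{22}$$
Take a maximal $h$-separated subset of $D$. The open balls of radius $h/2$ around its points are disjoint, and each meets $D$ in volume at least $ch^d$. Let $\mathcal A_n$ be the event that each ball contains at least $c'n^\gamma$ locations, for a small constant $c'$. Chernoff's bound gives its probability.

   On $\mathcal A_n$, the set $X$ contains at least $c'n^\gamma$ disjoint subsets of fill distance at most $2h$. Averaging the square of (22) over them proves (20). Applying (20) to $f=r(\cdot,x')$, for which $\|f\|_X^2=f(x')=v(x')$, proves (21).

2. By part 1 and boundedness of $v$, it suffices to show that $n^\gamma v(x)\to\kappa(\tau^2/p(x))^\gamma$ in probability, given $g$, at each Lebesgue point $x$ of $p$. Put $t_i=(x_i-x)/h$, and let $\mu_n$ give mass $h^{2\nu}$ to each $t_i$. A computation of means and variances shows that $\mu_n\to p(x)\,dt$ vaguely in probability. Passing to subsequences, we may assume almost sure convergence. Put $\lambda=\tau^2/((2\pi)^dp(x))$. By (7), the proposed limit is
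$$J_*=\int\big(\lambda^{-1}+|\omega|^{2s}/c_\nu\big)^{-1}d\omega.$$

   For the lower bound, insert $f=h^{2\nu}f_0((\cdot-x)/h)$ with $f_0\in C_c^\infty$ in the maximum in (3). This gives
$$\liminf n^\gamma v(x)\ge\int\Big[2\operatorname{Re}\mathcal F(f_0)-\big(\lambda^{-1}+|\omega|^{2s}/c_\nu\big)|\mathcal F(f_0)|^2\Big]d\omega.$$
The supremum over $f_0$ is $J_*$, since $C_c^\infty$ is dense in $H^s$.

   For the upper bound let $m=\lfloor\nu\rfloor$. Take $G\in C_c^\infty$ with $\int GP=P(0)$ for all polynomials $P$ of degree at most $m$, and fix a nonnegative bump $\chi$. For large $n$ there is a polynomial $P_n$ of degree at most $m$ such that $G_n=G/p(x)+\chi P_n$ satisfies $\int G_nP\,d\mu_n=P(0)$ for all such $P$. Moreover $P_n\to0$, because the moment matrix of $\chi\mu_n$ has an invertible limit. The weights $h^{2\nu}G_n(t_i)$ in the minimum in (3) give
$$n^\gamma v(x)\le c_\nu\int\Big|1-\int e^{i\omega\cdot t}G_n\,d\mu_n\Big|^2|\omega|^{-2s}\,d\omega+\tau^2\int G_n^2\,d\mu_n.$$
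The first integrand is at most $C\min(1,|\omega|^{2m+2})|\omega|^{-2s}$, which is integrable. With $\hat G(\omega)=\int e^{i\omega\cdot t}G(t)\,dt$, dominated convergence yields
$$\limsup n^\gamma v(x)\le J(G)=\int\Big(c_\nu|\omega|^{-2s}|1-\hat G|^2+\lambda|\hat G|^2\Big)d\omega.$$
The integrand is minimized by the equivalent kernel $\hat G_\lambda=(1+\lambda|\omega|^{2s}/c_\nu)^{-1}$, and $J(G_\lambda)=J_*$.

   It remains to see that admissible kernels come arbitrarily close to this value. First replace $\hat G_\lambda$ by a smooth even function of compact support that equals one near zero. Then truncate the resulting Schwartz kernel smoothly and restore its moments as above. The second change is small in the Schwartz topology, in which $J$ is continuous on kernels with these moments. □

## References

Arcangéli, R., López de Silanes, M. C. and Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107.

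Castillo, I. (2012). Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. *Sankhyā A* 74.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2013). Generalized jackknife estimators of weighted average derivatives. *J. Amer. Statist. Assoc.* 108.

Cowtan, K. and Way, R. G. (2014). Coverage bias in the HadCRUT4 temperature series and its impact on recent temperature trends. *Q. J. R. Meteorol. Soc.* 140.

Diggle, P. J., Menezes, R. and Su, T. (2010). Geostatistical inference under preferential sampling. *J. R. Stat. Soc. C* 59.

Dinsdale, D. and Salibian-Barrera, M. (2019). Methods for preferential sampling in geostatistics. *J. R. Stat. Soc. C* 68.

Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. *Math. Geol.* 15.

Furrer, E. M., Nychka, D. W. and Piret, C. An asymptotic framework for Kriging under the Matérn covariance model. Manuscript, National Center for Atmospheric Research.

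Gelfand, A. E., Sahu, S. K. and Holland, D. M. (2012). On the effect of preferential sampling in spatial prediction. *Environmetrics* 23.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Last, G. (2016). Stochastic analysis for Poisson processes. In *Stochastic Analysis for Poisson Point Processes*. Springer.

Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. *Probab. Theory Related Fields* 145.

*On ignorability of preferential sampling in geostatistics* (2025). arXiv:2511.03158.

Pati, D., Reich, B. J. and Dunson, D. B. (2011). Bayesian geostatistical modelling with informative sampling locations. *Biometrika* 98.

Peccati, G., Solé, J. L., Taqqu, M. S. and Utzet, F. (2010). Stein's method and normal approximation of Poisson functionals. *Ann. Probab.* 38.

Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.* 48.

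Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99.
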